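\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Risk}{\mathcal R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\mathsf d}

\title{Minimax Drift Estimation up to the Terminal Time\\ for Triangular-Reference Schrödinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Schrödinger bridge for time series generates paths from a drift estimated by kernel regression. For Bocchi's triangular, possibly degenerate references, this estimator is known to converge along a diagonal sequence, without a rate, on compact sets that exclude the end of each interval. We study its error over the whole interval and the whole space, in the energy norm that controls the relative entropy of the generated law. We add one wide Gaussian component to the empirical terminal law and switch the drift off shortly before the terminal time. The resulting estimator is consistent under finite entropy alone. For smoothness up to one, it attains the minimax risk up to constants, jointly in the sample size $M$ and in the distance to the terminal time. On the whole interval, and for all orders of smoothness, the minimax risk is of order
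\[
M^{-1/\left(1+\frac{q}{2\beta}+\frac{r}{2s}+\frac rp\right)},
\]
with no logarithmic factor. Here $q$ is the dimension of the conditioning variable, $r$ is the rank of the reference, $\beta$ and $s$ measure smoothness in the past and in the increment, and $p\ge2$ is the number of moments. The upper bounds pass to the path law of the complete generator.
\end{abstract}

\section{Introduction}

The Schrödinger bridge for time series (SBTS) of \cite{HHP} is the path law closest in relative entropy to Brownian motion among those with a prescribed joint law on an observation grid. Its drift is a ratio of conditional expectations, which Nadaraya--Watson regression can estimate. Bocchi \cite{Bocchi} extended the construction to triangular references (TR-SBTS). There the covariance is frozen on each interval, depends on the past and on latent levels, and may be degenerate.

The main statistical result of that paper, \cite[Theorem~10]{Bocchi}, concerns one interval and one value of the past. It assumes a lower bound on the mass of small balls and continuity of the conditional law. It yields sequences of spectral floors, sample sizes and bandwidths along which the estimated drift converges uniformly on a compact subset of the open time--space cylinder. A local entropy bound adds convergence at the initial point. The theorem gives no rate, and it leaves out the tails and the end of the interval. It therefore does not bound the relative entropy of the generated law.

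Quantitative results exist for the Brownian reference. Mazhar and Pham \cite{MP}, in the work closest to ours, obtain the uniform rate $(\log M/M)^{\beta/(2\beta+d)}$ on compact sets away from the terminal time. They also prove a central limit theorem, adaptivity, and a lower bound that matches up to logarithms. They assume bounded support and a design density bounded below. Sheng, Song and Sun \cite{SSS} prove Wasserstein convergence of a regularised Euler scheme, and Sun \cite{Sun} gives a rate for the unconditional sampler. Both papers assume a Lipschitz density ratio with Lipschitz gradient, and a Gaussian upper bound on the density. Pooladian and Niles-Weed \cite{PNW} treat two-marginal bridges with bounded support, stopped before the terminal time. These hypotheses exclude the polynomial tails typical of financial increments.

We measure the drift error by its energy along the true bridge,
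\[
\frac12\,\E\int_{t_i}^{t_{i+1}-\tau(t_{i+1}-t_i)}
\bigl|\widehat b-b^*\bigr|_{A^+}^2(t,X_t)\,dt,\qquad 0\le\tau\le\tfrac12,
\]
where $A$ is the frozen covariance. For the estimator of \cite{Bocchi}, this quantity is infinite at $\tau=0$. Even at $\tau=1/2$ it does not tend to zero uniformly over smooth laws of bounded entropy. Two changes remove these defects. We add a wide Gaussian component to the empirical terminal law, and we follow the reference during a short final layer. The modified estimator is consistent at $\tau=0$ under the finite-entropy condition that defines the bridge, with no small-ball, continuity or local entropy hypothesis. Under moment conditions and Hellinger smoothness of orders $\beta,s\le1$, its risk is at most a constant times
\[
\bigl\{M(\tau\vee\tau_M)^{r/2}\bigr\}^{-1/\kappa},\qquad
\kappa=1+\frac q{2\beta}+\frac rp,\qquad \tau_M=M^{-1/(s\kappa+r/2)} .
\]
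No estimator does better in the worst case, for any $\tau\in[0,1/2]$. At $\tau=0$ the rate can be attained adaptively, and a second construction extends it to all $\beta,s>0$. We also give a finite-sample local bound for the unmodified estimator, which implies the theorem of \cite{Bocchi}. Our loss differs from that of \cite{MP}, and we do not recover their central limit theorem or their uniformity in the conditioning point.

Several unconditional problems are related to ours. Scores of smooth compactly supported densities are estimated at the exact rate in \cite{DKXZ}. Sub-Gaussian and heavy-tailed targets are treated up to logarithms in \cite{ZYLL,YY}. A minimax rate in relative entropy at positive noise level appears in \cite{LCZY}, and \cite{GMS} attains the rate $n^{-p/(p+d)}$ for Gaussian mixture scores without a logarithm. At $\tau=0$ our problem is equivalent to conditional density estimation in relative entropy, for which see \cite{BFR,CKL}.

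The proofs use several known ideas. Mixing an estimate with a fixed law to obtain consistency in relative entropy goes back to Barron, Györfi and van der Meulen \cite{BGM}. The reference Gaussian is mixed in by \cite{SSS,Sun}, whereas the width of our component grows with $M$. Early stopping is standard for diffusion samplers \cite{PNW,ZYLL}. We adapt the analysis of Laplace's add-one rule \cite{Catoni}, the covering argument for universal consistency of kernel regression \cite{GKKW}, and comparisons of entropy with Hellinger distance \cite{WS}. We also use aggregation by progressive mixtures \cite{Catoni,YB}.

Section~\ref{sec:leaf} standardises the leaf problem and relates the energy loss to relative entropy. Section~\ref{sec:main} defines the estimator and states the main theorems. Section~\ref{sec:local} treats local convergence and the unmodified estimator, and Section~\ref{sec:conclusion} lists what remains open. The main theorems are proved in Appendix~\ref{app:proof}.

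\section{Standardised leaf problems and the energy loss}
\label{sec:leaf}

Subsection~\ref{sub:standard} removes the frozen covariance, and with it the degeneracy, by a change of coordinates. Subsection~\ref{sub:energy} expresses the drift error as an entropy. We write $\varphi_v$ for the density of $N(0,vI)$, $\gamma$ for the standard Gaussian law on $\R^r$, $\KL$ for relative entropy, and $\Hel^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

\subsection{Standardised increments}
\label{sub:standard}

By \cite[Propositions~2 and~3]{Bocchi}, the TR-SBTS optimiser $P^*$ is a concatenation of one-step bridges, one for each interval and level. Fix one step, on an interval $[t_i,t_{i+1}]$ of length $\Delta$. Let $\delta\in\R^d$ be its increment. Let $U\in\U$, with law $\pi$, be its conditioning variable, which encodes the coarse past and the endpoints of the lower levels.

Given $U=u$, the reference is a Brownian motion with covariance $A(u)=\sigma(u)\sigma(u)^\top$, where $\sigma:\U\to\R^{d\times r}$ is a known Borel map. One may take for $r\ge1$ the largest rank of $A$; the rank need not be constant. With $G\sim\gamma$ independent of the data, set
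\[
\xi:=\Delta^{-1/2}\sigma(U)^+\delta+\bigl(I-\sigma(U)^+\sigma(U)\bigr)G,
\qquad \eta_u:=\mathcal L(\xi\mid U=u).
\]
The second term fills the inactive directions with reference noise. Thus $\KL(\eta_u\mid\gamma)$ is the entropy of $\mathcal L(\delta\mid U=u)$ relative to $N(0,\Delta A(u))$ whenever the latter entropy is finite. By the chain rule, the finite-entropy condition of \cite{Bocchi} implies
\begin{equation}\label{eq:F}
\E\,\KL(\eta_U\mid\gamma)<\infty ,
\end{equation}
and $\delta=\sqrt\Delta\,\sigma(U)\xi$ almost surely. We assume that condition throughout. The Donsker--Varadhan inequality with the test function $|x|^2/4$ gives
\begin{equation}\label{eq:DV}
\int|x|^2\,\eta(dx)\le4\KL(\eta\mid\gamma)+2r\log2 ,
\end{equation}
so $\E|\xi|^2<\infty$.

For a probability $\nu$ on $\R^r$, let $P^\nu$ be the law of $Z_t=t\zeta+\mathsf B_t$, $0\le t\le1$, where $\zeta\sim\nu$ and $\mathsf B$ is an independent Brownian bridge. Write $p_t^\nu$ for the law of $Z_t$, and for its density. For $0<t<1$,
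\[
p_t^\nu(z)=\int\varphi_{t(1-t)}(z-t\zeta)\,\nu(d\zeta)=\varphi_t(z)H^\nu(t,z),
\qquad
H^\nu(t,z):=\int\frac{\varphi_{1-t}(\zeta-z)}{\varphi_1(\zeta)}\,\nu(d\zeta).
\]
The density of $P^\nu$ with respect to Wiener measure $\mathbb W$ on $\mathcal F_t$ is $H^\nu(t,Z_t)$. Put $b[\nu]:=\nabla_z\log H^\nu$. When $\nu$ has a mean, set $b[\nu](0,0):=\int\zeta\,d\nu$, which is the limit of $b[\nu](t,0)$ as $t\downarrow0$.

The map $X_{t_i+t\Delta}=x_i+\sqrt\Delta\,\sigma(u)Z_t$ sends $P^{\eta_u}$ to the conditional optimiser, whose drift is
\begin{equation}\label{eq:back}
b^*\bigl(t_i+t\Delta,\,x_i+\sqrt\Delta\,\sigma(u)z\bigr)=\Delta^{-1/2}\sigma(u)\,b[\eta_u](t,z).
\end{equation}
It therefore suffices to estimate $b[\eta_u]$.

\subsection{Energy error and relative entropy}
\label{sub:energy}

Let $\KL(\eta\mid\gamma)<\infty$. By Föllmer's theorem \cite{Follmer,Lehec}, the process $Z-\int_0^\cdot b[\eta](t,Z_t)\,dt$ is a Brownian motion under $P^\eta$, and
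\begin{equation}\label{eq:follmer}
\frac12\,\E_{P^\eta}\int_0^T|b[\eta](t,Z_t)|^2dt=\KL(p_T^\eta\mid\varphi_T),\qquad 0<T\le1 .
\end{equation}
For a progressively measurable drift $c$ and $0\le\tau<1$, define
\[
\ell_\tau(c,\eta):=\frac12\,\E_{P^\eta}\int_0^{1-\tau}\bigl|c_t-b[\eta](t,Z_t)\bigr|^2dt .
\]
Under \eqref{eq:back} this equals the energy displayed in the introduction when $A(u)$ has rank $r$, and dominates it otherwise. The following consequences of Girsanov's theorem are standard.

\begin{lemma}[Entropy form of the energy loss]\label{lem:energy}
Let $T=1-\tau$, and let $\eta$ range over laws with $\KL(\eta\mid\gamma)<\infty$.
\begin{enumerate}
\item[(i)] For each $c$ there is a probability $\rho^c$ on $\R^r$, not depending on $\eta$, such that $\KL(p_T^\eta\mid\rho^c)\le\ell_\tau(c,\eta)$.
\item[(ii)] For every probability $\nu$, $\ell_\tau(b[\nu],\eta)=\KL(p_T^\eta\mid p_T^\nu)$. In particular $\ell_0(b[\nu],\eta)=\KL(\eta\mid\nu)$.
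\item[(iii)] If $c(t,z)$ has linear growth and $Q^c$ is the law of the diffusion started at $0$ with drift $c$ and unit covariance, then $\KL(P^\eta\mid Q^c)=\ell_0(c,\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y^c=\exp(\int_0^Tc\,dZ-\frac12\int_0^T|c|^2dt)$ on $\{\int_0^T|c|^2dt<\infty\}$, and $Y^c=0$ elsewhere. Localisation and Fatou's lemma give $\E_{\mathbb W}Y^c\le1$. Write $b=b[\eta]$ and suppose that $\ell_\tau(c,\eta)<\infty$. Then $c$ is square integrable under $P^\eta$, so
$\E_{P^\eta}\log Y^c=\E_{P^\eta}\int_0^T(c\cdot b-\frac12|c|^2)\,dt$.
Subtracting this from \eqref{eq:follmer} yields
\begin{equation}\label{eq:girsanov}
\E_{P^\eta}\log\frac{(dP^\eta/d\mathbb W)|_{\mathcal F_T}}{Y^c}=\ell_\tau(c,\eta).
\end{equation}
For (i), let $\rho^c$ be the law of $Z_T$ under $(Y^c+1-\E_{\mathbb W}Y^c)\mathbb W$, and use data processing. Under linear growth $Q^c=Y^c\,\mathbb W$ by Bene\v s's criterion, which proves (iii).

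For (ii), first let $T<1$ and $c=b[\nu]$. The positive martingale $H^\nu(t,Z_t)$ is a stochastic exponential, and Itô's formula identifies its integrand as $c$. Hence $Y^c=H^\nu(T,Z_T)$, and \eqref{eq:girsanov} is the claim when the loss is finite. In general, let $S_k\le T$ be the time at which $\int|b-c|^2dt$ reaches $k$. On $\mathcal F_{S_k}$ the entropy of $P^\eta$ relative to $P^\nu$ is $\frac12\E\int_0^{S_k}|b-c|^2dt$. It is at most the entropy on $\mathcal F_T$, which is $\KL(p_T^\eta\mid p_T^\nu)$. So infinite loss forces infinite entropy. Finally let $T\uparrow1$. Data processing and weak lower semicontinuity give $\KL(p_T^\eta\mid p_T^\nu)\to\KL(\eta\mid\nu)$.
\end{proof}

\section{Statistical estimation and main convergence theorem}
\label{sec:main}

We present in turn the estimator, the assumptions, the main theorem and its consequence for the generator. The data are independent copies $(U_m,\xi_m)_{m\le M}$ of $(U,\xi)$. The risk of a drift estimator $\widetilde b$ is
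\[
\Risk_\tau(\widetilde b):=\E\int\ell_\tau\bigl(\widetilde b(\cdot\,;u),\eta_u\bigr)\,\pi(du).
\]

\subsection{Statistical estimator}

Let $\dist$ be a metric on $\U$, with closed balls $B(u,\rho)$. Let $K$ be a Borel function with $c_0\mathbf 1_{[0,c_0]}\le K\le\mathbf 1_{[0,1]}$ for some $c_0\in(0,1]$. The parameters are a bandwidth $h\in(0,1]$, a layer length $\theta\in(0,1/2]$ and a width $R\ge1$. Set
\[
W(u,v):=K\bigl(\dist(u,v)/h\bigr),\qquad V:=8\,(R^2/\theta)^{r/2},
\]
and define
\begin{equation}\label{eq:estimator}
\widehat\eta_u:=\frac{\sum_mW(u,U_m)\,\delta_{\xi_m}+V\,N(0,R^2I)}{\sum_mW(u,U_m)+V},
\qquad
\widehat b(t,z;u):=\mathbf 1_{\{t\le1-\theta\}}\,b[\widehat\eta_u](t,z).
\end{equation}
The potential is explicit. With $\lambda_t=1+(R^2-1)t$,
\[
H^{\widehat\eta_u}(t,z)\;\propto\;\sum_mW(u,U_m)\frac{\varphi_{1-t}(\xi_m-z)}{\varphi_1(\xi_m)}
+V\lambda_t^{-r/2}\exp\frac{(R^2-1)|z|^2}{2\lambda_t}.
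\]
This is the usual kernel-ratio sum with one extra term. For $t\le1-\theta$, the drift is a convex combination of the vectors $(\xi_m-z)/(1-t)$ and $(R^2-1)z/\lambda_t$, so it has linear growth. The corresponding diffusion can be sampled exactly: draw an endpoint from $\widehat\eta_u$, follow a Brownian bridge towards it until time $1-\theta$, and continue with a free Brownian motion.

\subsection{Statistical assumptions}

The first assumption concerns the metric and places no restriction on $\pi$.
\begin{enumerate}
\item[(A1)] (\textsc{Geometry}) There are $q\ge1$ and $N_0$ such that every ball is covered by $N_0$ balls of half its radius, and $\U$ is covered by at most $N_0\rho^{-q}$ balls of radius $\rho$ for $0<\rho\le1$.
\end{enumerate}
The others are needed only for rates. Let $0<\beta\le1$, $0\le s\le1$ and $2\le p<\infty$. The class $\mathcal C=\mathcal C(\beta,s,p,L)$ consists of the laws of $(U,\xi)$ that satisfy the following, for some $\Lambda:\U\to[1,\infty)$ with $\E[\Lambda(U)(1+\log\Lambda(U))]\le L$.
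\begin{enumerate}
\item[(A2)] (\textsc{Entropy and moments}) $\E\KL(\eta_U\mid\gamma)\le L$ and $\E|\xi|^p\le L$.
\item[(A3)] (\textsc{Smoothness in the past}) $\Hel^2(\eta_u,\eta_v)\le\Lambda(u)\,\dist(u,v)^{2\beta}$ for all $u,v$.
\item[(A4)] (\textsc{Smoothness in the increment}) If $s>0$, then $\Hel^2(\eta_u,\eta_u*\delta_y)\le\Lambda(u)|y|^{2s}$ for all $u$ and all $y\in\R^r$.
\end{enumerate}
Bounded Fisher information gives (A4) with $s=1$. The value $s=1/2$ admits jumps, as for the uniform law on a cube.

\begin{remark}[Unbounded conditioning variables]\label{rem:unbounded}
If $\U=\R^q$, take $\dist(u,v)=\max_a|\phi(u_a)-\phi(v_a)|$, where $\phi'(x)=(1+|x|)^{-\lambda}$ and $\lambda>1$. Then $\U$ is isometric to a bounded cube, so (A1) holds. Moreover $1\wedge|u-v|_\infty\le(2+|u|)^\lambda\dist(u,v)$. A Euclidean Hölder bound therefore gives (A3) with $\Lambda(u)=C(2+|u|)^{2\beta\lambda}$, which is admissible if $U$ has a moment of order greater than $2\beta\lambda$. A moment condition of this kind is known in regression \cite{KKW}.
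\end{remark}

\subsection{Main convergence theorem}

For $\tau\in(0,1)$ and $\rho>0$, define the parabolic region
\[
\mathcal D_{\tau,\rho}:=\{(t,z):0\le t\le1-\tau,\ |z|\le\rho\sqrt t\}.
\]
It contains the initial point, and every compact subset of $(0,1)\times\R^r$ lies in such a region. Set
\[
\kappa:=1+\frac q{2\beta}+\frac rp,\qquad
\tau_M:=M^{-1/(s\kappa+r/2)},\qquad
\alpha_M(\tau):=\bigl\{M(\tau\vee\tau_M)^{r/2}\bigr\}^{-1/\kappa}.
\]
For $\tau\le\tau_M$ one has $\alpha_M(\tau)=\tau_M^s$. If $s>0$, this equals $M^{-1/\kappa_*}$ with $\kappa_*:=\kappa+r/(2s)$. Unless stated otherwise, the positive constants $c,C$ depend only on $\beta,s,p,q,r,L,N_0,c_0$, and $L_0$ depends only on $\beta,s,p,q,r$.

\begin{theorem}[Convergence and minimax rate up to the terminal time]\label{thm:main}
Assume \eqref{eq:F} and (A1). In (ii)--(iv), let $M$ be large enough that $\tau_M\le1/2$.
\begin{enumerate}
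\item[(i)] \textnormal{\textsc{Consistency under finite entropy.}} If $h\to0$, $\theta\to0$, $R\to\infty$ and $Mh^q\theta^{r/2}R^{-r-1}\to\infty$, then $\Risk_0(\widehat b)\to0$. Moreover, for a query $U$ independent of the sample and every parabolic region,
\[
\sup_{\mathcal D_{\tau,\rho}}\bigl|\widehat b(\cdot\,;U)-b[\eta_U]\bigr|\longrightarrow0\quad\text{in probability}.
\]
\item[(ii)] \textnormal{\textsc{Rate at every horizon.}} Let $0\le\tau\le1/2$ and $\alpha=\alpha_M(\tau)$. With $\theta=\tau\vee\tau_M$, $h=\alpha^{1/(2\beta)}$ and $R=\alpha^{-1/p}$,
\[
\sup_{\mathcal C}\Risk_\tau(\widehat b)\le C\,\alpha_M(\tau).
\]
\item[(iii)] \textnormal{\textsc{Optimality.}} Let $\U=[0,1]^q$ with the Euclidean metric, and let $L\ge L_0$. For $0\le\tau\le1/2$,
\[
\inf_{\widetilde b}\sup_{\mathcal C}\Risk_\tau(\widetilde b)\ge c\,\alpha_M(\tau),
\]
where the infimum is over all estimators. This holds even if $\pi$ is known to be uniform.
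\item[(iv)] \textnormal{\textsc{Adaptation.}} There is an estimator $\widetilde b$, not depending on $(\beta,s,p,q,L)$, such that $\sup_{\mathcal C}\Risk_0(\widetilde b)\le CM^{-1/\kappa_*}$ for every class with $s>0$. It is the bridge drift of a finite Gaussian mixture.
\end{enumerate}
\end{theorem}

For $s=0$ the minimax risk is of order $1\wedge(M\tau^{r/2})^{-1/\kappa}$. Uniform consistency is then possible exactly when $M\tau^{r/2}\to\infty$. In particular, (i) admits no rate that is uniform over laws of bounded entropy.

The whole-interval rate persists at higher smoothness. For arbitrary $\beta,s>0$, let $m=\lfloor\beta\vee s\rfloor+1$ and $\U=[0,1]^q$. Let $\mathcal C^*$ be the class of laws that satisfy \eqref{eq:F}, $\pi\le L\,du$ and $\eta_u(dx)=g(u,x)^2dx$, where $g\ge0$ and
\[
\iint|x|^pg^2\,du\,dx\le L,\qquad
\|\Delta^m_{ye}g\|_2^2\le L|y|^{2\beta},\qquad
\|\Delta^m_{ye'}g\|_2^2\le L|y|^{2s}\qquad(y\in\R).
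\]
Here $e$ and $e'$ range over the coordinate directions of $u$ and $x$ respectively. The symbol $\Delta^m$ denotes the $m$-th difference, and norms are taken in $L^2(du\,dx)$ over the set where it is defined.

\begin{theorem}[All orders of smoothness]\label{thm:all}
For all $\beta,s>0$, $2\le p<\infty$, $L\ge L_0$ and $M\ge1$,
\[
cM^{-1/\kappa_*}\le\inf_{\widetilde b}\sup_{\mathcal C^*}\Risk_0(\widetilde b)\le CM^{-1/\kappa_*},
\qquad \kappa_*=1+\frac q{2\beta}+\frac r{2s}+\frac rp .
\]
\end{theorem}

\subsection{The generated path law}

Suppose that every level $\ell$ of the reference is frozen Gaussian on every interval $i$. Suppose also that $U_i^\ell$ determines the frozen covariance and the conditional law of the increment given the coarse past and the lower-level endpoints. The full history always has this property. Let $\widehat P$ be the law obtained by starting from the initial law of $P^*$, which is taken as given in \cite{Bocchi}, and running the estimated steps in triangular order. Each step simulates $Z$ with the drift $\widehat b_i^\ell$ of \eqref{eq:estimator} and maps it back to the leaf.

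\begin{corollary}[Convergence of the generator]\label{cor:generator}
Given $M$ independent trajectories,
\[
\E\,\KL(P^*\mid\widehat P)\le\sum_{i,\ell}\Risk_0(\widehat b_i^\ell).
\]
With full histories and the parameters of Theorem~\ref{thm:main}(i), the left side tends to zero for every target of finite entropy. Under Theorem~\ref{thm:main}(ii), it is at most a constant times the sum of the one-step rates.
\end{corollary}

\begin{proof}
Both laws are concatenations of one-step kernels in the same order. By the chain rule, their relative entropy is the sum of the one-step entropies, averaged over the laws of the $U_i^\ell$ under $P^*$. These are their laws under the target. Each pair of kernels is the image of $(P^{\eta_u},Q^{\widehat b(\cdot;u)})$ under one affine map, so Lemma~\ref{lem:energy}(iii) and data processing give the bound. Remark~\ref{rem:unbounded} supplies (A1) for full histories.
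\end{proof}

\section{Local convergence and the unmodified estimator}
\label{sec:local}

We first prove a local bound that covers both \eqref{eq:estimator} and the estimator of \cite{Bocchi}. We then show that the latter cannot satisfy Theorem~\ref{thm:main}.

\subsection{A finite-sample bound that includes the initial point}

Let $(W_m,\zeta_m)_{m\le M}$ be i.i.d.\ in $[0,1]\times\R^k$, with $n:=M\,\E W_1>0$. Define $\bar\nu(F):=\E[W_1F(\zeta_1)]/\E W_1$. For $V\ge0$ and $R\ge1$, let $\widehat\nu$ be the normalisation of $\sum_mW_m\delta_{\zeta_m}+VN(0,R^2I)$. If this measure vanishes, the errors below are counted as $1$. We write $\mathsf W_1$ for the Wasserstein distance and $d_{\rm BL}$ for the bounded Lipschitz distance.

\begin{proposition}[Local drift bound]\label{prop:local}
Let $\nu$ be a probability on $\R^k$ with a finite first moment. For every compact $\mathcal K\subset(0,1)\times\R^k$ and every parabolic region $\mathcal D$,
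\begin{align*}
\E\Bigl[1\wedge\sup_{\mathcal K}|b[\widehat\nu]-b[\nu]|\Bigr]
&\le C\Bigl\{d_{\rm BL}(\bar\nu,\nu)+n^{-1/2}+VR/n\Bigr\},\\
\E\Bigl[1\wedge\sup_{\mathcal D}|b[\widehat\nu]-b[\nu]|\Bigr]
&\le C\Bigl\{\mathsf W_1(\bar\nu,\nu)+\bigl(\bar\nu(1+|\zeta|^2)/n\bigr)^{1/2}+VR/n\Bigr\},
\end{align*}
where $C$ depends only on $\nu$, $k$ and the set.
\end{proposition}

\begin{proof}
Put $a=\sqrt{t/(1-t)}$, $y=z/\sqrt{t(1-t)}$ and $\phi(\zeta)=e^{-|y-a\zeta|^2/2}$, with $a=y=0$ at the initial point. Then
\[
b[\nu](t,z)=\frac1{1-t}\Bigl(\frac{\nu(\zeta\phi)}{\nu(\phi)}-z\Bigr).
\]
On either set $(a,y)$ is bounded, so $\nu(\phi)\ge c_1>0$ and $|\nu(\zeta\phi)|\le C$. Let $\mathcal G$ consist of the functions $\phi$ and $\zeta_j\phi$ that occur. They are bounded by $1+|\zeta|$. The inequality $|a\zeta|\le|y|+|y-a\zeta|$ shows that they are uniformly Lipschitz. On $\mathcal K$, where $a$ is bounded below, it also shows that they are uniformly bounded.

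Let $\widetilde\nu=n^{-1}(\sum_mW_m\delta_{\zeta_m}+VN(0,R^2I))$ and $\Xi=\sup_{F\in\mathcal G}|\widetilde\nu(F)-\nu(F)|$. The ratio above is unaffected by normalisation. Considering the cases $\Xi\le c_1/2$ and $\Xi>c_1/2$ shows that the truncated error is at most $C\Xi$. The difference $\bar\nu-\nu$ and the Gaussian component contribute the first and last terms of each bound.

The functions $\log\phi$ lie in a finite-dimensional vector space. Hence $\{(w,\zeta)\mapsto wF(\zeta):F\in\mathcal G\}$ is a finite union of VC-subgraph classes \cite[Lemmas~2.6.15 and~2.6.18]{VW}. For such a class with envelope $\Psi$, the supremum of the centred sum of $M$ terms has expectation at most $C(M\,\E\Psi^2)^{1/2}$ \cite[Theorems~2.6.7 and~2.14.1]{VW}. Take $\Psi=Cw$ for $\mathcal K$ and $\Psi=w(1+|\zeta|)$ for $\mathcal D$. Using $w^2\le w$ and dividing by $n$ gives the middle terms.
\end{proof}

The estimator of \cite{Bocchi} at a query $u_0$ uses raw increments and the matrix $A^\varepsilon$ obtained from $A(u_0)$ by raising its eigenvalues to at least $\varepsilon$. Its weights are $K(d_\varepsilon(u_0,v)/h)$, with $K$ compactly supported as above or Gaussian. By construction, the pseudo-distance $d_\varepsilon$ satisfies $A(v)\preceq e^{d_\varepsilon(u_0,v)}A^\varepsilon$.

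\begin{corollary}[No diagonal extraction is needed]\label{cor:source}
Fix any $\varepsilon>0$ below the smallest positive eigenvalue of $A(u_0)$. Assume that small $d_\varepsilon$-balls of radius $\rho$ about $u_0$ have mass at least $c\rho^q$, that $v\mapsto\mathcal L(\delta\mid U=v)$ is weakly continuous at $u_0$, and that $h\to0$ and $Mh^q\to\infty$.
\begin{enumerate}
\item[(i)] The estimator of \cite{Bocchi} converges to $b^*$ in probability, uniformly on compact subsets of the open cylinder over the leaf.
\item[(ii)] If $\KL(\eta_v\mid\gamma)$ is bounded near $u_0$, the convergence is uniform on each parabolic region of the leaf.
\item[(iii)] If in addition $K$ has compact support and the conditional law is $\beta$-Hölder at $u_0$ in $\mathsf W_1$, then the error in (ii) is $O_P(M^{-\beta/(2\beta+q)})$ for $h=M^{-1/(2\beta+q)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $S=(\Delta A^\varepsilon)^{1/2}$, $\zeta=S^{-1}\delta$, $V=0$ and $\nu=\mathcal L(\zeta\mid U=u_0)$. At the point $(t_i+t\Delta,x_i+Sz)$ the estimator equals $\Delta^{-1}S\,b[\widehat\nu](t,z)$. For $z\in\operatorname{Ran}A(u_0)$, the same formula with $\nu$ gives $b^*$, because $\nu$ is carried by this subspace and $A^\varepsilon=A(u_0)$ on it.

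We have $n\ge cMh^q$. For both kernels and each fixed $\rho>0$, $\sup_{x>\rho}e^xK(x/h)=o(h^q)$. Hence $\bar\nu\to\nu$ weakly, and Proposition~\ref{prop:local} gives (i). Next, $|\zeta|^2\le e^{d_\varepsilon(u_0,U)}|\xi|^2$, so
\[
\bar\nu(|\zeta|^2)\le e^\rho\sup_{d_\varepsilon(u_0,v)\le\rho}\eta_v(|x|^2)+o(1)\,\E|\xi|^2 .
\]
In case (ii) this is bounded for small $\rho$, by \eqref{eq:DV}. Weak convergence then implies $\mathsf W_1(\bar\nu,\nu)\to0$. In case (iii), $\mathsf W_1(\bar\nu,\nu)=O(h^\beta)$.
\end{proof}

To recover \cite[Theorem~10]{Bocchi}, apply the corollary at each $\varepsilon_n$ and take $M_n$ so large that the probabilities of an error exceeding $1/n$ are summable.

\subsection{Failure of purely empirical terminal laws}

\begin{proposition}[Necessity of a modification]\label{prop:failure}
Let $\widetilde b=b[\widehat\nu_u]$, where $\widehat\nu_u$ is any probability supported on $\{\xi_1,\dots,\xi_M\}$. Then $\Risk_0(\widetilde b)=\infty$ for every target. For $p=2$, any $\beta,s\le1$ and $L\ge L_0$,
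\[
\liminf_{M\to\infty}\ \sup_{\mathcal C}\Risk_{1/2}(\widetilde b)\ge\frac1{64e}.
\]
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{lem:energy}(ii), since $\eta_u$ has a density. For the second, let
$\eta_u=\eta=(1-\frac1M)\gamma+\frac1MN(\sqrt Me_1,I)$ for all $u$. Its second moment is $r+1$. By convexity $\KL(\eta\mid\gamma)\le1/2$ and $\Hel^2(\eta,\eta*\delta_y)\le2\wedge(|y|^2/4)$, so the law lies in $\mathcal C$.

With probability at least $e^{-1}-o(1)$, every $\xi_m$ has first coordinate at most $\sqrt M/2$. Let $E=\{z:z_1>3\sqrt M/8\}$. On that event $p_{1/2}^{\widehat\nu_u}(E)\le e^{-M/32}$, whereas $1/(2M)\le p_{1/2}^\eta(E)=o(1)$. Lemma~\ref{lem:energy}(ii) and data processing to the partition $\{E,E^c\}$ give $\ell_{1/2}\ge\frac1{2M}\cdot\frac M{32}-o(1)$.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

Finite entropy, the condition under which the triangular-reference bridge exists, suffices to learn its drift on the whole interval and its path law in relative entropy. The minimax exponent separates the costs of the conditioning variable, the terminal layer and the tails. The last two depend on the rank of the reference and not on the ambient dimension. Three questions are left open.

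\paragraph{Higher smoothness.} The estimator behind Theorem~\ref{thm:all} aggregates exponentially many candidates. We have no efficient substitute, and for $\beta>1$ we have not determined the risk at horizons $\tau\gg\tau_M$.

\paragraph{Dependent samples.} Like \cite{Bocchi,MP}, we use independent trajectories. Overlapping windows from a single series would require a replacement for \eqref{eq:laplace} below.

\paragraph{Estimated references.} We take the frozen covariance as part of the model. An error in it makes the path laws mutually singular, so its effect must be measured in another way.

\appendix

\section{Technical proof of the main theorems}
\label{app:proof}

We first bound the sampling error at a fixed query, with no regularity assumption. We then control the two biases, from the conditioning variable and from the terminal layer, by one comparison of entropy with Hellinger distance. The lower bound comes next. The last two subsections assemble the proofs. Throughout,
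\[
D(u):=\int W(u,v)\,\pi(dv),\qquad n_u:=MD(u),\qquad
\bar\eta_u:=\frac1{D(u)}\int W(u,v)\,\eta_v\,\pi(dv).
\]

\subsection{The sampling error}

\begin{lemma}[Entropy bound at a fixed query]\label{lem:sampling}
If $n_u>0$ and $\KL(\eta_u\mid\gamma)<\infty$, then
\[
\E\,\ell_\theta\bigl(\widehat b(\cdot\,;u),\eta_u\bigr)
\le\KL(\eta_u\mid\bar\eta_u)+\frac V{n_u}
+2\,\E_{P^{\eta_u}}\Bigl(\frac{|Z_{1-\theta}|^2}{R^2}-1\Bigr)_+ .
\]
\end{lemma}

\begin{proof}
Let $S$ be a sum of independent $[0,1]$-valued variables. Since $y^x\le1-(1-y)x$ for $x\in[0,1]$ and $y\in(0,1]$,
\begin{equation}\label{eq:laplace}
\E\frac1{S+1}=\int_0^1\E y^S\,dy\le\int_0^1e^{-(1-y)\E S}\,dy\le\frac1{\E S}.
\end{equation}
For $a>0$ we have $S+a\ge(1\wedge a)(S+1)$. Jensen's inequality then gives
\begin{equation}\label{eq:addone}
\E\log\frac{\E S}{S+a}\le\log^+\frac1a .
\end{equation}

Let $T=1-\theta$, and let $f,\bar f,\widehat f$ be the densities $p_T^\nu$ for $\nu=\eta_u,\bar\eta_u,\widehat\eta_u$. By Lemma~\ref{lem:energy}(ii), the loss is $\KL(f\mid\widehat f)$. Put $v=T(TR^2+\theta)$, $N=\sum_mW(u,U_m)$ and
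\[
S(z)=\sum_mW(u,U_m)\,e^{-|z-T\xi_m|^2/(2T\theta)},\qquad
a(z)=V\Bigl(\frac{T\theta}v\Bigr)^{r/2}e^{-|z|^2/(2v)} .
\]
With $k_0=(2\pi T\theta)^{-r/2}$, we have $\widehat f=k_0(S+a)/(N+V)$ and $\bar f=k_0\,\E S/n_u$. By \eqref{eq:addone} and $\E N=n_u$,
\[
\E\log\frac{\bar f(z)}{\widehat f(z)}
=\E\log\frac{\E S(z)}{S(z)+a(z)}+\E\log\frac{N+V}{n_u}
\le\log^+\frac1{a(z)}+\frac V{n_u}.
\]
Since $R^2/4\le v\le TR^2$, the choice of $V$ gives $a(z)\ge8e^{-2|z|^2/R^2}$. As $8>e^2$, it follows that $\log^+(1/a(z))\le2(|z|^2/R^2-1)_+$.

Now integrate against $f$. Fubini's theorem applies because $\log(\bar f/\widehat f)$ is bounded above by a deterministic quadratic function of $z$. Adding $\KL(f\mid\bar f)\le\KL(\eta_u\mid\bar\eta_u)$ completes the proof.
\end{proof}

\subsection{From Hellinger distance to entropy}

Comparing entropy with Hellinger distance at a single scale usually costs a logarithm. The next lemma avoids this by using approximations at all finer scales. For nonnegative integrable functions, we extend the notation by $\KL(f\mid g):=\int(f\log(f/g)-f+g)$, whose integrand is nonnegative.

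\begin{lemma}[Multiscale comparison]\label{lem:multi}
Let $f,g_0,g_1,\dots$ be nonnegative and integrable. Suppose that $g_0\ge a_jg_j$ with $a_0=1$ and $a_j\in(0,1]$, and that $\Hel^2(f,g_j)\le e_j\to0$. Then
\[
\KL(f\mid g_0)\le13\sum_{j\ge0}e_j\log\frac4{a_{j+1}} .
\]
\end{lemma}

\begin{proof}
Let $E_j=\{f>4g_0/a_j\}$. Outside $E_0$, the integrand is at most $(f-g_0)^2/g_0\le9(\sqrt f-\sqrt{g_0})^2$, which contributes at most $9e_0$. On $E_j$ we have $f>4g_j$, hence $f\le4(\sqrt f-\sqrt{g_j})^2$ and $\int_{E_j}f\le4e_j$. Since $e_j\to0$, almost every point of $E_0$ lies in some $E_j\setminus E_{j+1}$. There the integrand is at most $f\log(4/a_{j+1})$. Sum over $j$.
\end{proof}

\subsection{Bias from the conditioning variable}

Let $\nu$ be a finite measure on $\U$, and let $E$ be covered by $k$ balls of radius $\rho/2$. Each of these balls lies in $B(u,\rho)$ whenever it contains $u$. Hence $\int_E\nu(du)/\nu(B(u,\rho))\le k$. By (A1), for all $w\in\U$ and $j\ge0$,
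\begin{equation}\label{eq:cover}
\int_{B(w,h)}\frac{\nu(du)}{\nu(B(u,c_02^{-j}h))}\le C^{j+1},
\qquad
\E\frac1{D(U)}\le Ch^{-q}.
\end{equation}
In particular $D>0$ almost everywhere, and the case $j=0$ gives
\begin{equation}\label{eq:stone}
\sup_w\int\frac{W(u,w)}{\int W(u,v)\,\nu(dv)}\,\nu(du)\le C .
\end{equation}

\begin{lemma}[Entropy bias of kernel averaging]\label{lem:bias}
Under \eqref{eq:F} and (A1), as $h\to0$,
\[
\E\int(1+|x|^2)\,|\bar\eta_U-\eta_U|(dx)\to0,\qquad \E\,\KL(\eta_U\mid\bar\eta_U)\to0 .
\]
On $\mathcal C$ one has $\E\,\KL(\eta_U\mid\bar\eta_U)\le Ch^{2\beta}$.
\end{lemma}

\begin{proof}
\emph{Convergence.} Let $f(u,x)=(d\eta_u/d\gamma)(x)$, and define
\[
\mathsf A_hg(u,x)=D(u)^{-1}\int W(u,v)\,g(v,x)\,\pi(dv).
\]
By \eqref{eq:stone} with $\nu=\pi$, the operators $\mathsf A_h$ are uniformly bounded on $L^1(\pi\otimes\gamma)$. They converge to the identity on products $g_1(u)g_2(x)$ with $g_1$ bounded and Lipschitz. These span a dense subspace, so $\mathsf A_hg\to g$ for every $g\in L^1$. Taking $g=(1+|x|^2)f$ gives the first limit. It also shows that $\log(f/\mathsf A_hf)(U,\xi)\to0$ in probability.

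Next apply \eqref{eq:stone} to $\nu_x=f(\cdot,x)\pi$:
\[
\E\frac1{\mathsf A_hf(U,\xi)}
=\iint\Bigl[\int\frac{W(u,w)}{\int W(u,v)\,\nu_x(dv)}\,\nu_x(du)\Bigr]\pi(dw)\,\gamma(dx)\le C .
\]
Thus the variables $\log^+(1/\mathsf A_hf)(U,\xi)$ are uniformly integrable. By \eqref{eq:F}, $\log^+f(U,\xi)$ is integrable. Therefore
$\E\KL(\eta_U\mid\bar\eta_U)\le\E\log^+(f/\mathsf A_hf)(U,\xi)\to0$.

\emph{Rate.} For $j\ge1$, let $\eta_u^j$ be the $\pi$-average of $\eta_v$ over $B(u,c_02^{-j}h)$, and let $\eta_u^0=\bar\eta_u$. For $j\ge1$ we have $\bar\eta_u\ge a_j(u)\eta_u^j$, where
\[
a_j(u)=c_0\,\pi\bigl(B(u,c_02^{-j}h)\bigr)/D(u)\le1 .
\]
Convexity and (A3) give $\Hel^2(\eta_u,\eta_u^j)\le\Lambda(u)h^{2\beta}4^{-j\beta}$ for $j\ge0$. Fubini's theorem and \eqref{eq:cover} give $\E[1/a_j(U)]\le N_j:=C^{j+1}$. Young's inequality $xy\le x\log x+e^y$ yields
\[
\Lambda\log\frac4{a_j}\le\Lambda\log(4N_j)+\Lambda\log\Lambda+\frac1{N_ja_j},
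\]
and the right side has expectation at most $C(j+1)$. Lemma~\ref{lem:multi} now bounds $\E\KL(\eta_U\mid\bar\eta_U)$ by $Ch^{2\beta}\sum_j(j+2)4^{-j\beta}$.
\end{proof}

\subsection{Energy of the terminal layer}

Write $\mathcal E_\eta(\theta):=\frac12\E_{P^\eta}\int_{1-\theta}^1|b[\eta](t,Z_t)|^2dt$.

\begin{lemma}[Terminal energy]\label{lem:layer}
Let $\KL(\eta\mid\gamma)<\infty$ and $0<s\le1$. Suppose that $\Hel^2(\eta,\eta*\delta_y)\le\Lambda|y|^{2s}$ for all $y$. Then, for $0<\theta\le1/2$,
\[
\mathcal E_\eta(\theta)\le C\Lambda\theta^s+\tfrac\theta2\,\eta(|x|^2).
\]
\end{lemma}

\begin{proof}
Let $\zeta\sim\eta$ and $G\sim\gamma$ be independent. Put $T=1-\theta$ and $w^2=\theta/T\le2\theta$, so that $Z_T$ has the law of $T(\zeta+wG)$. Denote differential entropy by $\Ent$. By \eqref{eq:follmer},
\[
\mathcal E_\eta(\theta)=\KL(\eta\mid\gamma)-\KL(p_T^\eta\mid\varphi_T)
=\Ent(\zeta+wG)-\Ent(\zeta)+\tfrac r2\log T+\tfrac\theta2\bigl(\E|\zeta|^2-r\bigr).
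\]
All terms are finite by \eqref{eq:DV}. The entropy difference is the mutual information between $G$ and $\zeta+wG$, namely
\[
\int\KL\bigl(\eta*\delta_{wy}\mid\eta*\varphi_{w^2}\bigr)\,\gamma(dy).
\]
Fix $y$ and apply Lemma~\ref{lem:multi} with $f=\eta*\delta_{wy}$ and $g_0=\eta*\varphi_{w^2}$. For $j\ge1$, let $g_j$ be the law of $\zeta+wG$ given $|G-y|\le2^{-j}$, and let $a_j=\gamma(B(y,2^{-j}))$. Then $\log(4/a_j)\le C(j+|y|^2)$. By convexity we may take $e_j=C\Lambda w^{2s}4^{-js}(1+|y|^2)$ for all $j\ge0$. The integrand is therefore at most $C\Lambda w^{2s}(1+|y|^2)^2$.
\end{proof}

\subsection{The lower bound}

The hard laws carry a small mass far from the origin. This mass is split among many narrow bumps whose weights oscillate with $u$.

\begin{proposition}[Lower bound at every horizon]\label{prop:lower}
Let $\U=[0,1]^q$, $L\ge L_0$ and $0\le\tau\le1/2$. Over the laws with uniform $\pi$ in either $\mathcal C$ or $\mathcal C^*$, every estimator has worst-case risk $\Risk_\tau$ at least $c\,\alpha_M(\tau)$.
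\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Set
\[
w^2=\tau\vee\tau_M\le1,\qquad \alpha=\tfrac12\alpha_M(\tau)\le\tfrac12w^{2s},\qquad
R=\alpha^{-1/p},\qquad 1/h=\lceil\alpha^{-1/(2\beta)}\rceil .
\]
Let $D_0\ge4$ be a constant depending on $r$, fixed in Step~3. Choose $2J$ points $z_j$ of $D_0w\,\mathbb Z^r\cap[2D_0R,4D_0R]^r$, with $J\asymp(R/w)^r$. Let $\chi\ge0$ be smooth and supported in the unit ball, with $\int\chi^2=1$. Put $\chi_j=w^{-r/2}\chi((\cdot-z_j)/w)$. The functions $\chi,\chi_1,\dots,\chi_{2J}$ have disjoint supports.

Fix a nonzero $\psi\in C_c^\infty((0,1)^q)$ with $0\le\psi\le1$. Let $\psi_k$ be its rescaled copies, of the same height, on the $h^{-q}$ subcubes of side $h$. For signs $\omega=(\omega_{kl})_{k\le h^{-q},\,l\le J}$, define
\begin{gather*}
c_{2l-1}(u)=-c_{2l}(u)=\tfrac12\sum_k\omega_{kl}\psi_k(u),\\
g_\omega(u,x)=\sqrt{1-\alpha}\,\chi(x)+\sqrt{\frac\alpha{2J}}\sum_{j=1}^{2J}\sqrt{1+c_j(u)}\,\chi_j(x).
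\end{gather*}
Then $\eta_u^\omega(dx)=g_\omega(u,x)^2dx$ is a probability.

\emph{Step 2: membership.} The $p$-th moment is at most $1+C\alpha R^p\le C$. The density is at most $C+C\alpha/(Jw^r)\le C$. Together these give $\KL(\eta_u^\omega\mid\gamma)\le C$.

Let $m\ge\beta\vee s$ be a fixed positive integer. An $m$-th difference of $g_\omega$ in $u$, with step $y$, has squared $L^2(dx)$ norm at most $C\alpha(1\wedge|y|/h)^{2m}\le C|y|^{2\beta}$. An $m$-th difference in $x$ has squared norm at most
$C(1\wedge|y|)^{2m}+C\alpha(1\wedge|y|/w)^{2m}\le C|y|^{2s}$.
Both bounds are uniform in $u$. Taking $m=1$ for $\mathcal C$, and the prescribed $m$ for $\mathcal C^*$, proves membership for $L\ge L_0$.

\emph{Step 3: separation.} Let $T=1-\tau$. The variable $Z_T/T$ is the endpoint plus Gaussian noise of variance $\tau/T\le1\wedge2w^2$. Let $Q_i$ be the cube of side $D_0w$ centred at $z_i$. Let $\Gamma_{ij}$ be the probability that $Z_T/T\in Q_i$ when the endpoint has density $\chi_j^2$. This depends only on $z_i-z_j$, so both the row and the column sums of $\Gamma$ are at most $1$. Choose $D_0$ so that $\Gamma_{ii}\ge3/4$. By Schur's test the off-diagonal part has norm at most $1/4$. Hence $|\Gamma v|\ge|v|/2$ for all $v\in\R^{2J}$.

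Each $Q_i$ is at distance at least $R$ from the unit ball. At that distance, a centred Gaussian density of variance at most $1$ is at most $CR^{-r-p}$. So the component $\chi^2$ gives $Q_i$ a mass of at most $Cw^rR^{-r-p}\le C\alpha/J$, and the total mass of $Q_i$ is at most $C\alpha/J$. The masses of $Q_i$ under $\omega$ and $\omega'$ differ by $\frac\alpha{2J}(\Gamma(c(u)-c'(u)))_i$. Restricting to these cubes gives
\begin{equation}\label{eq:sep}
\int\Hel^2\bigl(p_T^{\eta_u^\omega},p_T^{\eta_u^{\omega'}}\bigr)\,du
\ge\frac{c\alpha}J\int|c(u)-c'(u)|^2du
\ge\frac{c\alpha h^q}J\operatorname{Ham}(\omega,\omega'),
\end{equation}
where $\operatorname{Ham}$ is the Hamming distance.

\emph{Step 4: testing.} Given an estimator, put $\mathcal L_\omega=\int\ell_\tau(\widetilde b(\cdot\,;u),\eta_u^\omega)\,du$, and let $\widehat\omega$ minimise it. By Lemma~\ref{lem:energy}(i), the bound $\Hel^2\le\KL$ and the triangle inequality, the left side of \eqref{eq:sep} is at most $2\mathcal L_\omega+2\mathcal L_{\omega'}$. Hence
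\[
\mathcal L_\omega\ge c\,\alpha h^qJ^{-1}\operatorname{Ham}(\widehat\omega,\omega).
\]
If $\omega$ and $\omega'$ differ in one sign, the $\chi^2$ divergence between the laws of one observation is at most $C\alpha h^q/J$. The relative entropy between the sample laws is therefore at most $CM\alpha h^q/J\le CM\alpha^\kappa w^r\le C$.

Assouad's lemma \cite[Theorem~2.12]{Tsybakov} states that, with $n$ signs and entropy at most $C$ between neighbours, $\max_\omega\E_\omega\operatorname{Ham}(\widehat\omega,\omega)\ge ne^{-C}/4$. Here $n=Jh^{-q}$, so $\max_\omega\E_\omega\mathcal L_\omega\ge c\alpha$.
\end{proof}

\subsection{Proof of the main convergence theorem}

We use the progressive mixture bound \cite{Catoni,YB}. Let $\rho^1,\dots,\rho^k$ be conditional densities, and suppose $n$ observations are given. Let $\widetilde\rho$ be the average of the $n+1$ successive Bayes predictive densities under the uniform prior. It is a convex combination of the $\rho^j$, and
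\begin{equation}\label{eq:aggregate}
\E\int\KL(\eta_u\mid\widetilde\rho_u)\,\pi(du)
\le\min_j\int\KL(\eta_u\mid\rho_u^j)\,\pi(du)+\frac{\log k}{n+1}.
\end{equation}
This follows from convexity and the chain rule, and requires no bound on the densities. By Lemma~\ref{lem:energy}(ii), the left side equals $\Risk_0(b[\widetilde\rho])$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z_*=|\xi|+\sup_t|\mathsf B_t|$. Lemma~\ref{lem:sampling} and \eqref{eq:cover} give, for $\tau\le\theta$,
\begin{equation}\label{eq:master}
\Risk_\tau(\widehat b)\le\E\,\KL(\eta_U\mid\bar\eta_U)+\frac{CR^r}{Mh^q\theta^{r/2}}
+2\,\E\Bigl(\frac{Z_*^2}{R^2}-1\Bigr)_++\mathbf 1_{\{\tau<\theta\}}\,\E\,\mathcal E_{\eta_U}(\theta).
\end{equation}

\emph{Part (i).} The first term tends to zero by Lemma~\ref{lem:bias}, the second by hypothesis, and the third because $\E Z_*^2<\infty$. The last tends to zero by dominated convergence, since the total energy is finite by \eqref{eq:F} and \eqref{eq:follmer}.

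For the uniform statement, note that eventually $\theta<\tau$, so that $\widehat b=b[\widehat\eta_u]$ on $\mathcal D_{\tau,\rho}$. Apply Proposition~\ref{prop:local} at each $u$, with $\nu=\eta_u$. The expected truncated error is at most the minimum of $1$ and
\[
C(u)\Bigl\{\mathsf W_1(\bar\eta_u,\eta_u)+\bigl(\bar\eta_u(1+|x|^2)/n_u\bigr)^{1/2}+VR/n_u\Bigr\},
\]
where $C(u)$ is finite almost everywhere and does not depend on $M$. The expression in braces tends to zero in $L^1(\pi)$, by Lemma~\ref{lem:bias}, \eqref{eq:cover} and the Cauchy--Schwarz inequality. Bounded convergence concludes the argument.

\emph{Part (ii).} By Lemma~\ref{lem:bias}, the first term of \eqref{eq:master} is at most $Ch^{2\beta}=C\alpha$. The second equals $C\alpha^{1-\kappa}/(M\theta^{r/2})=C\alpha$. The third is at most $2R^{-p}\,\E Z_*^p\le C\alpha$. The last is present only when $\theta=\tau_M$, and then $\alpha=\theta^s$. It is at most $C\theta^s$, by Lemma~\ref{lem:layer} if $s>0$ and by (A2) if $s=0$.

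\emph{Part (iii).} This is Proposition~\ref{prop:lower}.

\emph{Part (iv).} On the first half of the sample, compute \eqref{eq:estimator} for all admissible $h,\theta,1/R$ in $\{2^{-j}:0\le j\le1+2\log_2M\}$. Take as candidates the time-one laws $p_{1-\theta}^{\widehat\eta_u}*\varphi_\theta$ of the resulting diffusions, which are finite Gaussian mixtures. By Lemma~\ref{lem:energy}(iii) and data processing, the entropy risk of each candidate is at most the risk $\Risk_0$ of its drift.

The values of $h,\theta,1/R$ prescribed in (ii) lie in $[M^{-2},1]$, so the grid matches them within factors of $2$. By \eqref{eq:master}, one candidate therefore has risk at most $CM^{-1/\kappa_*}$. Apply \eqref{eq:aggregate} on the second half of the sample. The additional cost is $O(M^{-1}\log\log M)$, which is of smaller order since $\kappa_*>1$.
\end{proof}

\subsection{Proof for all orders of smoothness}

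\begin{proof}[Proof of Theorem~\ref{thm:all}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, we construct for each $k\ge0$ a family of at most $\exp(C2^{k(\kappa_*-1)})$ conditional densities that approximates every member of $\mathcal C^*$ within $C2^{-k}$ in averaged entropy. Then \eqref{eq:aggregate} with $2^k\asymp M^{1/\kappa_*}$ proves the theorem.

\emph{Step 1: approximation spaces.} For $j\ge0$, put
\[
h_j=2^{-\lceil j/(2\beta)\rceil},\qquad w_j=2^{-\lceil j/(2s)\rceil},\qquad R_j=2^{\lceil j/p\rceil}.
\]
Divide $[0,1]^q\times[-R_j,R_j]^r$ into cells of side $h_j$ in $u$ and $w_j$ in $x$. Their number $J_j$ is a power of two, nondecreasing in $j$, and $J_j\asymp2^{j(\kappa_*-1)}$. Let $\mathcal S_j$ be the space of functions that vanish outside these cells and are polynomials of coordinate degree less than $m$ on each. These spaces are nested, and $\dim\mathcal S_j\le CJ_j$.

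Let $g_j$ be the orthogonal projection of $g$ onto $\mathcal S_j$. Whitney's theorem, with the averaged modulus of smoothness \cite[Chapter~6]{DL}, bounds the squared error of piecewise polynomial approximation with mesh $t$ in one direction $e$ by $Ct^{-1}\int_0^t\|\Delta^m_{ye}g\|_2^2\,dy$. On the box, our projection is the product of these one-dimensional orthogonal projections, so its error is at most the sum of theirs. Adding the mass outside the box gives
\begin{equation}\label{eq:approx}
\|g-g_j\|_2^2\le C\bigl(h_j^{2\beta}+w_j^{2s}+R_j^{-p}\bigr)\le C2^{-j}.
\end{equation}

\emph{Step 2: a net.} Write $g_k=\sum_{j\le k}(g_j-g_{j-1})$, with $g_{-1}=0$. The $j$-th term lies in a ball of radius $C2^{-j/2}$ in $\mathcal S_j$. This ball has a net of mesh $2^{-k/2}2^{j-k}$ and log-cardinality at most $CJ_j(k-j+1)$. Summing over $j$, we obtain a fixed subset of $\mathcal S_k$ with at most $e^{CJ_k}$ elements, one of which, say $\widetilde g$, satisfies $\|g-\widetilde g\|_2^2\le C2^{-k}$.

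\emph{Step 3: an envelope for the finer scales.} For each $j\ge k$, fix a partition of the $J_j$ cells into $J_k$ groups of equal size, with unions $E_{j,1},\dots,E_{j,J_k}$. Put $v_j=g_j-\widetilde g\in\mathcal S_j$, so that $\|v_j\|_2^2\le C2^{-k}$. Let $m_l$ be the number $\sum_{j\ge k}2^{k-j}\int_{E_{j,l}}v_j^2$, rounded up to a positive multiple of $2^{-k}/J_k$. Then $\sum_lm_l\le C2^{-k}$, so the vector $(m_l)$ takes at most $e^{CJ_k}$ values. Define
\[
F:=\widetilde g^{\,2}+\sum_{j\ge k}2^{k-j}\sum_{l=1}^{J_k}\frac{m_l}{|E_{j,l}|}\,\mathbf 1_{E_{j,l}} .
\]
There are at most $e^{CJ_k}$ such functions. The added term has integral at most $C2^{-k}$ and $g\ge0$, so $\Hel^2(g^2,F)\le C2^{-k}$.

On a cell, the square of a polynomial of bounded degree is at most $C$ times its average. Hence, on $E_{j,l}$,
\[
v_j^2\le C\,\frac{J_j}{J_k}\,\frac{2^{j-k}m_l}{|E_{j,l}|}\le C\,\frac{J_j}{J_k}\,4^{j-k}F .
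\]
It follows that $g_j^2\le2\widetilde g^{\,2}+2v_j^2\le C^{j-k+1}F$ for all $j\ge k$. Apply Lemma~\ref{lem:multi} to $g^2$ and the sequence $F,g_{k+1}^2,g_{k+2}^2,\dots$. With \eqref{eq:approx}, it gives
\[
\KL(g^2\mid F)\le C\sum_{i\ge0}(i+1)\,2^{-k-i}\le C2^{-k}.
\]

\emph{Step 4: normalisation.} The integral $N(u)=\int F(u,x)\,dx$ is positive and finite for almost every $u$. Set $\rho_u=F(u,\cdot)/N(u)$. Since $\log N\le N-1$, we have $\KL(\eta_u\mid\rho_u)\le\KL(g(u,\cdot)^2\mid F(u,\cdot))$. Integrating against $\pi\le L\,du$ gives $\int\KL(\eta_u\mid\rho_u)\,\pi(du)\le C2^{-k}$, as required.
\end{proof}

\end{document}
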